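# CE-LoRA without Global Smoothness: Tight Bounds on the Cost of Approximate Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

CE-LoRA (Chen et al., 2025) speeds up LoRA fine-tuning by approximating the backward pass. Its convergence theorem tolerates a squared relative gradient error of $1-\delta$, but it assumes that the loss is bounded below and globally smooth in the adapter factors. Only constant LoRA losses satisfy both assumptions. We prove a convergence theorem for the same momentum method in which the smoothness constant and the variance may grow arbitrarily with the distance from initialization. It holds for every momentum parameter, and with mini-batches it needs no assumption on the mean of the approximate gradient. If the loss is smooth in the weights, the method finds an $\epsilon$-stationary point of controlled loss in $O(\delta^{-2}\epsilon^{-4}+\delta^{-4}\epsilon^{-8})$ steps. For $\delta\le 1/2$ we prove matching lower bounds, at every adapter rank and for every polynomial growth law, against all randomized algorithms with bounded queries. The worst-case cost of approximate backpropagation in LoRA is therefore a factor $\delta^{-4}$, the square of the factor in the best globally smooth analyses.

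## 1 Introduction

Low-rank adaptation (LoRA) [2] trains few parameters, but its backward pass still multiplies by every frozen weight matrix. Chen et al. [1] proposed CE-LoRA, which evaluates these products on selected rows and columns only. They model the resulting bias as a relative error with parameter $\delta\in(0,1]$. Their main theorem says that momentum SGD then reaches gradient norm $\epsilon$ in $O(\delta^{-5/2}\epsilon^{-4})$ steps.

That theorem assumes a globally Lipschitz gradient in the adapter factors, which excludes every nonconstant LoRA loss (Section 2.2). Later analyses of LoRA avoid this assumption and need about $\epsilon^{-8}$ steps [7, 8], but they require unbiased gradients. The general theory of biased SGD [3, 4] again assumes global smoothness. This leaves a basic question:

> *Does CE-LoRA converge on losses that LoRA can actually produce, and how many extra steps does its gradient error cost?*

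We find that the error has two effects. It slows descent, as in the smooth theory. It also lengthens the distance that an algorithm must travel, from $\Delta/\epsilon$ to $\Delta/(\sqrt\delta\,\epsilon)$, where $\Delta$ is the initial gap. The second effect is invisible under global smoothness. It matters for LoRA because curvature and noise grow with the size of the factors.

We make three contributions.

- **A local convergence theorem.** Theorem 4.6 removes global smoothness, uniformly bounded variance and the momentum restriction from the theorem of [1]. In the original setting it also improves the dependence on $\delta$.
- **Matching lower bounds.** Theorem 5.1 shows that the resulting complexity is optimal up to constants, both for polynomial growth laws and for LoRA at every rank.
- **A threshold for the mean-error assumption.** Of the two error conditions in [1], the one on the mean can be dropped once the variance is below an explicit level. Theorem 5.2 shows that this level is sharp up to a constant.

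## 2 Preliminaries

### 2.1 LoRA and CE-LoRA

Let $x=(B_l,A_l)_l$ collect the adapter factors, and let $W(x)=(B_lA_l)_l$. A *LoRA loss* is a function $f(x)=\ell(W(x))$ with $\ell$ differentiable. Vector and matrix norms are Euclidean and Frobenius, except that linear maps and Hessians carry the operator norm.

At step $t$, exact backpropagation would give an unbiased estimate $g^t$ of $\nabla f(x^t)$. CE-LoRA gives $\hat g^t$ instead. Write $\mathbb E_t$ for expectation given the past. Chen et al. assume

$$\|\hat g^t-g^t\|^2\le(1-\delta)\|g^t\|^2,\tag{1}$$

$$\|\mathbb E_t\hat g^t-\nabla f(x^t)\|^2\le(1-\delta)\|\nabla f(x^t)\|^2.\tag{2}$$

They also assume that $f$ is bounded below and $L$-smooth, and that $g^t$ has variance at most $\sigma^2$. Their Theorem 4.5 requires a momentum weight $\beta<\delta/(24-12\delta)$ and a step size $\eta\le\beta\sqrt{\delta/8}/L$. After tuning, it bounds the average expected squared gradient by

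$$O\left(\frac{L\Delta}{\delta^{5/2}T}+\sqrt{\frac{L\Delta\sigma^2}{\delta^{5/2}T}}\right),\tag{3}$$

where their $\Delta$ also includes the error of the initial momentum.

### 2.2 Smoothness Bottleneck

Factorization is known to destroy smoothness in general [5]. For losses that are bounded below, the only exceptions are trivial.

**Proposition 2.1.** *A LoRA loss that is bounded below and has a globally Lipschitz gradient is constant.*

*Proof.* The hypotheses give $\|\nabla f\|^2\le2L(f-\inf f)$. Replacing $(B_l,A_l)$ by $(B_l/c,cA_l)$ leaves $f$ unchanged. It multiplies $\nabla_{B_l}f$ by $c$ and $\nabla_{A_l}f$ by $1/c$. Letting $c\to\infty$ and $c\to0$ shows that both gradients vanish. ∎

## 3 Localized CE-LoRA

### 3.1 Algorithm

We analyze the momentum method of [1], started from an empty buffer:

$$m^t=(1-\beta)m^{t-1}+\beta\hat g^t,\qquad x^{t+1}=x^t-\eta m^t,\qquad m^{-1}=0.\tag{4}$$

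Let $\mathcal B(\rho)$ be the closed ball of radius $\rho$ around $x^0$. Given a radius $R$ and a horizon $T$, define

$$z^t=x^t-\frac{\eta(1-\beta)}{\beta}m^{t-1},\qquad \tau=\min\big\{T,\ \inf\{t:z^t\notin\mathcal B(R)\}\big\}.$$

Our guarantees in probability concern (4) without modification. A guarantee in expectation needs a safeguard, since even unbiased SGD can have infinite expected gradient norm on a LoRA loss [7]. The *restarted method* resets $x^t=x^0$ and $m^{t-1}=0$ whenever $z^t\notin\mathcal B(R)$.

### 3.2 Accuracy Criterion

The point $x=0$ is stationary for every LoRA loss, however large its loss is. A lower bound must therefore ask for more than a small gradient. Given $\Delta\ge f(x^0)-\inf f$, we call $x$ an **$\epsilon$-solution** if

$$\|\nabla f(x)\|\le\epsilon\qquad\text{and}\qquad f(x)-\inf f\le500\,\Delta .$$

Any larger absolute constant could replace 500.

### 3.3 Complexity Analysis

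Table 1 compares the leading terms of the step counts, with all parameters other than $\delta$ and $\epsilon$ fixed.

**Table 1.** Steps needed with stochastic gradients. The $\Theta$ entries are tight in the sense of Section 5.

| Result | Regularity | Gradient | Steps |
|---|---|---|---|
| Chen et al. [1] | globally smooth | biased | $O(\delta^{-5/2}\epsilon^{-4})$ |
| Ajalloeian and Stich [3], no momentum | globally smooth | biased | $O(\delta^{-2}\epsilon^{-4})$ |
| Wang et al. [7] | LoRA, smooth in the weights | unbiased | $O(\epsilon^{-8})$ |
| This paper | LoRA, smooth in the weights | biased | $\Theta(\delta^{-4}\epsilon^{-8})$ |
| This paper | curvature $(1+\rho)^{\nu_1}$ and variance $(1+\rho)^{\nu_2}$ at distance $\rho$ | biased | $\Theta\big((\sqrt\delta\,\epsilon)^{-(4+\nu_1+\nu_2)}\big)$ |

## 4 Convergence Analysis

Let $L(\cdot)>0$ and $\sigma(\cdot)\ge0$ be arbitrary nondecreasing functions on $[0,\infty)$.

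**Assumption 4.1 (Lower Boundedness).** $f^*=\inf f$ is finite, and $f(x^0)-f^*\le\Delta$ with $\Delta>0$.

**Assumption 4.2 (Local Smoothness).** For every $\rho$, $\nabla f$ is $L(\rho)$-Lipschitz on $\mathcal B(\rho)$.

**Assumption 4.3 (Local Variance).** $\mathbb E_tg^t=\nabla f(x^t)$ and $\mathbb E_t\|g^t-\nabla f(x^t)\|^2\le\sigma(\|x^t-x^0\|)^2$.

**Assumption 4.4 (Gradient Error).** There are $\delta\in(0,1]$ and $\zeta\ge0$ such that, whenever $x^t\in\mathcal B(R)$,

$$\mathbb E_t\|\hat g^t-g^t\|^2\le(1-\delta)\,\mathbb E_t\|g^t\|^2,\tag{5}$$

$$\|\mathbb E_t\hat g^t-\nabla f(x^t)\|^2\le(1-\delta)\|\nabla f(x^t)\|^2+\zeta^2.\tag{6}$$

**Justification of the assumptions.** Conditions (1) and (2) give Assumption 4.4 with $\zeta=0$. By Jensen's inequality, (5) alone gives (6) with $\zeta=\sigma(R)$. Every $C^2$ loss satisfies Assumption 4.2 for some $L(\cdot)$.

For LoRA the growth laws can be made explicit. Following [6, 7], call a LoRA problem *weight-smooth* if:

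- $\nabla\ell$ is $L_w$-Lipschitz and $\ell(W(x^0))-\inf\ell\le\Delta$;
- $g^t=(G_lA_l^\top,B_l^\top G_l)_l$, where $G$ is an unbiased estimate of $\nabla\ell(W(x^t))$ with variance at most $\sigma_w^2$.

**Lemma 4.5.** *A weight-smooth problem satisfies Assumptions 4.1–4.3 with*

$$L(\rho)=2L_w(\|x^0\|+\rho)^2+\sqrt{2L_w\Delta},\qquad\sigma(\rho)=\sigma_w(\|x^0\|+\rho).$$

Our main result is the following.

**Theorem 4.6.** *Let Assumptions 4.1–4.4 hold. Put $L=L(3R)$ and $\sigma=\sigma(R)$, and suppose $LR^2\ge2\Delta$. For any $\beta\in(0,1]$ and $0<\eta<\beta/(2L)$, set*

$$\gamma=1-\frac{2L\eta}{\beta},\qquad\mathcal E=\Delta+\frac{\eta T\zeta^2}{2}+\frac{2L\eta^2\sigma^2T}{\gamma}.$$

*Then the iterates (4) satisfy*

$$\frac1T\,\mathbb E\sum_{t<\tau}\|\nabla f(x^t)\|^2\le\frac{4\mathcal E}{\gamma\delta\eta T},\tag{7}$$

$$\mathbb P(\tau<T)\le\frac{\mathcal E}{R^2}\left(\frac{16\eta T}{\gamma}+\frac4L\right),\tag{8}$$

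$$\mathbb E\big[(f(x^t)-f^*)\mathbf 1_{t<\tau}\big]\le\frac{8\mathcal E}{\gamma}\quad\text{for all }t<T.\tag{9}$$

*If $L(\cdot)$ and $\sigma(\cdot)$ are constant, one may take $R=\infty$, and then $\tau=T$.*

Every pair $(\beta,\eta)$ allowed in [1] is covered, with $\gamma>1/4$. In the setting of [1], the step size $\eta=\min\{\beta/(4L),\sqrt{\Delta/(4L\sigma^2T)}\}$ does not involve $\delta$, and it replaces (3) by

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{64L\Delta}{\beta\delta T}+32\sqrt{\frac{L\Delta\sigma^2}{\delta^2T}}.$$

For general growth laws, we choose $R$ so that an exit is unlikely.

**Corollary 4.7.** *Let $R=500\Delta/(\sqrt\delta\,\epsilon)$, $L=L(3R)$ and $\sigma=\sigma(R)$. Let Assumptions 4.1–4.4 hold with $\zeta^2\le\delta\epsilon^2/120$, and suppose $\delta\epsilon^2\le L\Delta$. Take*

$$T=\left\lceil\frac{960L\Delta}{\delta\epsilon^2}\max\left\{\frac1\beta,\frac{240\sigma^2}{\delta\epsilon^2}\right\}\right\rceil,\qquad\eta=\frac{240\Delta}{\delta\epsilon^2T}.$$

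*Then a uniformly chosen iterate among $x^0,\dots,x^{T-1}$ is an $\epsilon$-solution with probability at least $0.7$. The restarted method satisfies $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\epsilon^2/9$.*

**Corollary 4.8.** *Consider a weight-smooth problem with any number of adapters of any ranks. Assume (1), (2) and $\Delta^2/(\delta\epsilon^2)\ge\max\{\|x^0\|^2,\sqrt{\Delta/L_w}\}$. Then the conclusions of Corollary 4.7 hold with*

$$T=O\left(\frac{L_w\Delta^3}{\beta\,\delta^2\epsilon^4}+\frac{L_w\sigma_w^2\Delta^5}{\delta^4\epsilon^8}\right).$$

**Removing the mean-error condition.** Condition (2) forces the approximate gradient to be exactly unbiased at stationary points. Corollary 4.7 does not need it when $\sigma(R)^2\le\delta\epsilon^2/120$, because we can take $\zeta=\sigma(R)$.

Batches of size $\lceil120\sigma(R)^2/(\delta\epsilon^2)\rceil$ bring the variance down to this level. It then suffices that (5) holds for the batch gradient. For constant $\beta$, the total number of samples has the same order as in Corollaries 4.7 and 4.8.

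Appendix A contains the proofs.

## 5 Lower Bounds

An algorithm *of range $\bar R$* is any randomized procedure that queries points of norm at most $\bar R$. At each query it receives a fresh $\hat g$ and the exact value $f(x)$. Its output counts as a query. The range is arbitrary and may depend on every parameter except the dimension. As in [13], $g$ may be any unbiased estimator that meets the variance bound.

We say that $T$ queries *do not suffice* for a class of problems if, for every $\bar R$, there is a distribution on the class with the following property: each algorithm of range $\bar R$ hits an $\epsilon$-solution within $T$ queries with probability at most $1/4$.

Below, $c_0,c,C>0$ are absolute constants, $\delta\in(0,1/2]$, and $R_0=c_0\Delta/(\sqrt\delta\,\epsilon)$.

**Theorem 5.1.**

*(a) Let $L(\cdot)$ and $\sigma(\cdot)$ be arbitrary, and let $\epsilon^2\le cL(0)\Delta$. For problems satisfying Assumptions 4.1–4.3, (1) and (2), the following number of queries does not suffice:*

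$$c\left(\frac{L(R_0)\Delta}{\delta\epsilon^2}+\frac{L(R_0)\,\sigma(R_0)^2\Delta}{\delta^2\epsilon^4}\right).$$

*(b) Let $r\ge1$ and $\epsilon^4\le cL_w\Delta^3$. For problems with one adapter of rank $r$ that satisfy the hypotheses of Corollary 4.8, the following number of queries does not suffice:*

$$c\left(\frac{L_w\Delta^3}{\delta^2\epsilon^4}+\frac{L_w\sigma_w^2\Delta^5}{\delta^4\epsilon^8}\right).$$

For constant $\beta$, part (b) matches Corollary 4.8 in every parameter. Part (a) matches Corollary 4.7 up to a constant factor in the radius, so it is tight for polynomial growth laws.

**Theorem 5.2.** *Remove condition (2) from the two classes of Theorem 5.1. Then no finite number of queries suffices in (a) if $\sigma(R_0)^2\ge C\delta\epsilon^2$, or in (b) if $\sigma_w^2\ge C\delta^2\epsilon^4/\Delta^2$.*

Up to constants, these are the variance levels below which Section 4 dispenses with (2).

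The constructions rest on one observation. A visible slope of order $\sqrt\delta\,\epsilon$ allows the estimator to erase a slope of order $\epsilon$ in a secret direction. A visible slope that gentle can continue for a distance $\Delta/(\sqrt\delta\,\epsilon)$. At its end we place a hard stochastic problem that uses the curvature and noise available there.

For LoRA, the slope must stay hidden under every factorization $W=BA$ that the algorithm can query, including those that cancel parts of the visible gradient. We achieve this with two copies of the hard problem, one in a row of $W$ and one in a column. They are switched on one after the other along a short, steep stretch.

## 6 Related Works

**Convergence of LoRA.** For weight-smooth losses, Mu and Klabjan [6] proved a logarithmic rate for gradient descent. Wang, Liu and Lui [7] obtained $O(\epsilon^{-4})$ steps with exact gradients and $O(\epsilon^{-8})$ for a normalized stochastic method. They also obtained $O(\epsilon^{-6})$ under mean-square smoothness, which we do not assume. Lemma 4.5 is essentially their local estimate. Shou and Lei [8] proved a high-probability $\tilde O(\epsilon^{-8})$ bound for SGD. These results are upper bounds for unbiased gradients.

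**Biased gradients and momentum.** Condition (6) is that of Ajalloeian and Stich [3], who obtained the leading term $\delta^{-2}\epsilon^{-4}$ for SGD on globally smooth functions. Demidovich et al. [4] compare many bias models, and Shyam and Bullins [17] study the limits of biased derivative oracles. The sequence $z^t$ and the separate treatment of noise in the momentum buffer are standard [14, 15].

**Growing curvature and noise.** Zhang and Hong [9] evaluate a growing smoothness constant at radius $\Delta/\epsilon$ for methods with exact gradients. Fazla et al. [10] proved the tight $\epsilon^{-6}$ complexity for unbiased gradients with quadratically growing variance. Wu [11] attained it with plain SGD by coupling descent with displacement, and the proof of (8) uses the same coupling. Stopping times have been used before to handle nonuniform smoothness, for example in [16].

**Lower-bound techniques.** Our chain function is a variant of that of Carmon et al. [12]. Its Bernoulli noise comes from Arjevani et al. [13], and random hidden directions are a standard tool [12, 18]. Placing the chain at the end of a long slope is the idea of Fazla et al. [10]. We add the erased slope, which lengthens the journey by a factor $\delta^{-1/2}$, and the row-and-column construction that keeps it hidden at every rank.

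## 7 Conclusion

Under its relative-error condition, CE-LoRA with momentum SGD converges given only local smoothness and locally bounded variance. For weight-smooth LoRA the leading term of the complexity is $\Theta(\delta^{-4}\epsilon^{-8})$.

Some limits remain. As in [1], the relative-error condition is assumed and not derived from the row-selection rule, and AdamW is not covered. The lower bounds are worst cases over admissible estimators and initial points. They do not cover queries whose norm grows with the dimension.

## References

[1] G. Chen, Y. He, Y. Hu, K. Yuan, B. Yuan. CE-LoRA: Computation-efficient LoRA fine-tuning for language models. arXiv:2502.01378, 2025.

[2] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[3] A. Ajalloeian, S. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[4] Y. Demidovich, G. Malinovsky, I. Sokolov, P. Richtárik. A guide through the zoo of biased SGD. arXiv:2305.16296, 2023.

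[5] G. Malinovsky et al. Randomized asymmetric chain of LoRA: The first meaningful theoretical framework for low-rank adaptation. arXiv:2410.08305, 2024.

[6] S. Mu, D. Klabjan. On the convergence rate of LoRA gradient descent. arXiv:2512.18248, 2025.

[7] R. Wang, C. Liu, J. C. S. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.

[8] C. Shou, Y. Lei. High-probability generalization analysis of LoRA training by SGD. arXiv:2612.06649, 2026.

[9] J. Zhang, M. Hong. First-order algorithms without Lipschitz gradient: A sequential local optimization approach. arXiv:2010.03194, 2020.

[10] A. Fazla, E. Kaya, A. Upadhyay, A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.

[11] W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments. arXiv:2609.30499, 2026.

[12] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

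[13] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[14] T. Yang, Q. Lin, Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

[15] Y. Liu, Y. Gao, W. Yin. An improved analysis of stochastic gradient descent with momentum. NeurIPS, 2020.

[16] M. Faw, L. Rout, C. Caramanis, S. Shakkottai. Beyond uniform smoothness: A stopped analysis of adaptive SGD. arXiv:2302.06570, 2023.

[17] A. Shyam, B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.

[18] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## Appendix A: Missing Proofs

### A.1 The Main Theorem

Write $\bar\beta=1-\beta$. The update (4) gives

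$$z^0=x^0,\qquad z^{t+1}=z^t-\eta\hat g^t,\qquad x^{t+1}=\bar\beta x^t+\beta z^{t+1}.$$

By convexity, $x^t$ and $z^t$ lie in $\mathcal B(R)$ for all $t<\tau$. The event $\{t<\tau\}$ is determined before $\hat g^t$ is drawn.

Put $h^t=\mathbb E_t\hat g^t$ and $D_t=2\langle h^t,\nabla f(x^t)\rangle+\zeta^2$. Define

$$\mathsf D=\mathbb E\sum_{t<\tau}D_t,\quad\mathsf H^2=\mathbb E\sum_{t<\tau}\|h^t\|^2,\quad\mathsf V^2=\mathbb E\sum_{t<\tau}\|\hat g^t-h^t\|^2,\quad\mathsf M^2=\mathbb E\sum_{t<\tau}\|m^{t-1}\|^2,$$

and let $\mathsf S=\sigma\sqrt T$ and $\mathsf U=\max\{\mathsf V-2\mathsf S,0\}$. These quantities are finite by (5), since $\nabla f$ is bounded on $\mathcal B(R)$. When $R=\infty$, finiteness follows by induction on $t$, since $\nabla f$ grows at most linearly.

**Lemma A.1.** *For $t<\tau$ we have $D_t\ge\delta\|\nabla f(x^t)\|^2$. Moreover,*

$$\mathsf H^2+\mathsf U^2\le\mathsf D,\qquad\bar\beta\,\mathsf H+\sqrt\beta\,\mathsf U\le\sqrt{\mathsf D}.$$

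*Proof.* Expanding (6) gives $\|h^t\|^2+\delta\|\nabla f(x^t)\|^2\le D_t$. This proves the first claim and $\mathsf H^2\le\mathsf D$. Expanding (5) gives

$$\mathbb E_t\|\hat g^t\|^2\le2\,\mathbb E_t\langle\hat g^t,g^t\rangle\le D_t+2\,\mathbb E_t\langle\hat g^t-h^t,\ g^t-\nabla f(x^t)\rangle.$$

Summing over $t<\tau$ and applying Cauchy–Schwarz, we get $\mathsf H^2+\mathsf V^2\le\mathsf D+2\mathsf S\mathsf V$. If $\mathsf U>0$, then $\mathsf U^2\le\mathsf V(\mathsf V-2\mathsf S)\le\mathsf D-\mathsf H^2$. If $\mathsf U=0$, use $\mathsf H^2\le\mathsf D$. The last claim follows from Cauchy–Schwarz and $\bar\beta^2+\beta\le1$. ∎

**Lemma A.2.** *We have $\mathsf M\le\mathsf H+\sqrt\beta\,\mathsf V$. For each $t$, $\big(\mathbb E[\|m^{t-1}\|^2\mathbf 1_{t<\tau}]\big)^{1/2}\le\sqrt\beta\,\mathsf H+\beta\mathsf V$.*

*Proof.* On $\{t<\tau\}$ we have $m^{t-1}=X_t+Y_t$, where

$$X_t=\sum_{j<t}\beta\bar\beta^{t-1-j}\mathbf 1_{j<\tau}h^j,\qquad Y_t=\sum_{j<t}\beta\bar\beta^{t-1-j}\mathbf 1_{j<\tau}(\hat g^j-h^j).$$

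The weights $\beta\bar\beta^i$ sum to at most $1$, and their squares sum to at most $\beta$. Jensen's inequality gives $\sum_t\mathbb E\|X_t\|^2\le\mathsf H^2$, and Cauchy–Schwarz gives $\mathbb E\|X_t\|^2\le\beta\mathsf H^2$.

The summands of $Y_t$ are martingale differences. Hence $\sum_t\mathbb E\|Y_t\|^2\le\beta\mathsf V^2$ and $\mathbb E\|Y_t\|^2\le\beta^2\mathsf V^2$. Both claims now follow from Minkowski's inequality. ∎

**Lemma A.3.** *Every $z\in\mathcal B(R)$ satisfies $\|\nabla f(z)\|^2\le2L(f(z)-f^*)$.*

*Proof.* This is standard for $R=\infty$, so let $R<\infty$. If $\|\nabla f(x^0)\|>LR$, a step of length $R$ against the gradient would lower $f$ by more than $LR^2/2\ge\Delta$, which is impossible. Hence $\|\nabla f(z)\|\le2LR$, and $z'=z-\nabla f(z)/L$ lies in $\mathcal B(3R)$. Smoothness on that ball gives $f^*\le f(z')\le f(z)-\|\nabla f(z)\|^2/(2L)$. ∎

**Proof of Theorem 4.6.** Let $F_t=(f(z^t)-f^*)\mathbf 1_{t<\tau}$. For $t<\tau$,

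$$F_{t+1}\le F_t-\eta\langle\nabla f(z^t),\hat g^t\rangle+\frac{L\eta^2}{2}\|\hat g^t\|^2.$$

If $t+1<\tau$, this is smoothness on $\mathcal B(R)$. If $t+1=\tau$, the left side is zero and the right side is nonnegative by Lemma A.3. The step that leaves the ball therefore needs no smoothness.

Now take expectations, use $\|\nabla f(z^t)-\nabla f(x^t)\|\le L\eta\bar\beta\|m^{t-1}\|/\beta$, and sum. For every $j\le T$,

$$\mathbb EF_j+\frac\eta2\,\mathbb E\sum_{t<\min\{j,\tau\}}D_t\le\Delta+\frac{\eta T\zeta^2}{2}+L\eta^2\mathsf Z,\qquad\mathsf Z:=\frac{\bar\beta}{\beta}\mathsf M\mathsf H+\frac{\mathsf H^2+\mathsf V^2}{2}.\tag{10}$$

To bound $\mathsf Z$, use Lemma A.2, $\mathsf V\le\mathsf U+2\mathsf S$ and $\mathsf H\mathsf U/\sqrt\beta\le\mathsf U^2/\beta+\mathsf H^2/4$, and then Lemma A.1:

$$\begin{aligned}
\mathsf Z&\le\Big(\frac{\bar\beta}{\beta}+\frac34\Big)(\mathsf H^2+\mathsf U^2)+\frac{2\mathsf S}{\sqrt\beta}\big(\bar\beta\mathsf H+\sqrt\beta\,\mathsf U\big)+2\mathsf S^2\\
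&\le\frac{\mathsf D}{\beta}+2\mathsf S\sqrt{\frac{\mathsf D}{\beta}}+2\mathsf S^2
\ \le\ \Big(1+\frac{\gamma}{2(1-\gamma)}\Big)\frac{\mathsf D}{\beta}+\frac{2\mathsf S^2}{\gamma}.
\end{aligned}$$

The last step is Young's inequality. Since $L\eta^2/\beta=(1-\gamma)\eta/2$, the right side of (10) is at most $\mathcal E+\frac\eta2(1-\frac\gamma2)\mathsf D$. Taking first $j=T$ and then any $j$ gives

$$\eta\mathsf D\le\frac{4\mathcal E}{\gamma},\qquad\mathbb EF_j\le\frac{2\mathcal E}{\gamma}.\tag{11}$$

The first bound and Lemma A.1 prove (7).

For (8), write $z^\tau-x^0=-\eta\sum_{t<\tau}\hat g^t$ and separate the martingale part:

$$\big(\mathbb E\|z^\tau-x^0\|^2\big)^{1/2}\le\eta\big(\sqrt T\,\mathsf H+\mathsf V\big)\le\eta\big(\sqrt{2T\mathsf D}+2\mathsf S\big).$$

By (11) and $L\eta^2\mathsf S^2\le\gamma\mathcal E/2$, the square of the right side is at most $16\eta T\mathcal E/\gamma+4\mathcal E/L$. On $\{\tau<T\}$ we have $\|z^\tau-x^0\|>R$, so Markov's inequality gives (8).

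For (9), smoothness and Lemma A.3 give $f(x^t)-f^*\le2F_t+L\|x^t-z^t\|^2$ on $\{t<\tau\}$. By Lemmas A.1 and A.2,

$$L\,\mathbb E\big[\|x^t-z^t\|^2\mathbf 1_{t<\tau}\big]\le L\eta^2\big(\sqrt{\mathsf D/\beta}+2\mathsf S\big)^2\le(1-\gamma)\eta\mathsf D+4\gamma\mathcal E\le\frac{4\mathcal E}{\gamma}.$$

Together with (11), this proves (9). ∎

### A.2 Consequences

**Proof of Lemma 4.5.** The derivative $J(x)$ of $W(\cdot)$ is linear in $x$ and has norm at most $\|x\|$. Also $\|W(x)\|\le\|x\|^2/2$. Since $g=J(x)^*G$, the claims about $g$ follow.

Let $x,x'\in\mathcal B(\rho)$ and $\varrho=\|x^0\|+\rho$. Then

$$\|\nabla\ell(W(x'))\|\le\|\nabla\ell(W(x^0))\|+L_w\varrho^2\le\sqrt{2L_w\Delta}+L_w\varrho^2,$$

and $\|W(x)-W(x')\|\le\varrho\|x-x'\|$. The Lipschitz bound now follows from

$$\nabla f(x)-\nabla f(x')=J(x)^*\big[\nabla\ell(W(x))-\nabla\ell(W(x'))\big]+J(x-x')^*\nabla\ell(W(x')).\qquad∎$$

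**Proof of Corollary 4.7.** The parameters satisfy $LR^2\ge2\Delta$, $\eta\le\beta/(4L)$ and $960L\eta\sigma^2\le\delta\epsilon^2$. Hence $\gamma\ge1/2$ and $\mathcal E\le3\Delta$. The right sides of (7), (8) and (9) are then at most

$$\frac{\epsilon^2}{10},\qquad\frac{3(32\cdot240+4)}{500^2}<\frac1{10},\qquad48\Delta.$$

Let $t$ be uniform. By (8) and Markov's inequality, each of the following events has probability at most $1/10$:

$$\{\tau<T\},\qquad\{t<\tau,\ \|\nabla f(x^t)\|>\epsilon\},\qquad\{t<\tau,\ f(x^t)-f^*>500\Delta\}.$$

Outside them, $x^t$ is an $\epsilon$-solution.

For the restarted method, apply Theorem 4.6 at each restart, conditionally on the past and with the remaining horizon. Each run contributes at most $T\epsilon^2/10$ to the expected sum of squared gradients. It is followed by another run with probability at most $1/10$. The total is therefore at most $T\epsilon^2/9$. ∎

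**Proof of Corollary 4.8.** By Lemma 4.5 and the hypothesis on $\epsilon$,

$$L(3R)=\Theta\Big(\frac{L_w\Delta^2}{\delta\epsilon^2}\Big),\qquad\sigma(R)^2=O\Big(\frac{\sigma_w^2\Delta^2}{\delta\epsilon^2}\Big).$$

Also $L(3R)\Delta\ge L_w\Delta^3/(\delta\epsilon^2)\ge\delta\epsilon^2$. Now apply Corollary 4.7. ∎

### A.3 The Hard Instances

We work in normalized units and rescale at the end. Put $\lambda=\delta^{-1/2}\ge\sqrt2$. The parameters are integers $N,n$ and a probability $p\in(0,1]$. The *secrets* $u_1,\dots,u_N,v$ are independent uniform unit vectors in $\mathbb R^n$. The letters $c,C$ denote absolute constants that may change from line to line.

**The chain.** Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\Phi(t)=2\pi+4\arctan t$. With $\omega_0=1$, define

$$H(\omega)=\sum_{j=1}^N\big[\Psi(-\omega_{j-1})\Phi(-\omega_j)-\Psi(\omega_{j-1})\Phi(\omega_j)\big].$$

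Its partial derivatives are given by

$$-\partial_jH=\Psi(|\omega_{j-1}|)\Phi'(\omega_j)+\Psi'(-\omega_j)\Phi(-\omega_{j+1})+\Psi'(\omega_j)\Phi(\omega_{j+1}),$$

where the last two terms are absent for $j=N$. All three terms are nonnegative, and $(1+|\omega_j|)|\partial_jH|\le C_0$ for an absolute constant $C_0$. The Hessian of $H$ is tridiagonal with bounded entries.

For $y=(y[1],\dots,y[N])\in(\mathbb R^n)^N$, put $\omega_j=N\langle u_j,y[j]\rangle$ and

$$P(y)=H(\omega)/N,\qquad\operatorname{prog}(y)=\max\{j\ge0:|\omega_j|>\tfrac12\}.$$

Block $j$ of $\nabla P$ is $(\partial_jH)u_j$. It follows that:

- **(P1)** $|P|\le4\pi$, $\ \|\nabla P\|\le C_0\sqrt N$, $\ |\langle y,\nabla P(y)\rangle|\le C_0$ and $\|\nabla^2P\|\le CN$.
- **(P2)** Block $j$ of $\nabla P(y)$ vanishes for $j>\operatorname{prog}(y)+1$.
- **(P3)** If $|\omega_N|<1$, then $\|\nabla P(y)\|\ge2$. Indeed, the first $j$ with $|\omega_j|<1$ has $-\partial_jH\ge\Phi'(\omega_j)\ge2$.

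Fix the absolute constants $C_1=8\pi\|\Psi'\|_\infty+C_0+2$, $\ C_2=4C_1+72$ and $M=500C_2+61$.

**Instance (a).** For $x=(s,y,w,o)\in\mathbb R\times\mathbb R^{Nn}\times\mathbb R^n\times\mathbb R$, let

$$f(x)=C_1\int_s^\infty\big(1-\Psi(t/4)\big)\,dt+\Psi(s/2)P(y)+\sin(\lambda\langle v,w\rangle),\qquad x^0=0.$$

**Instance (b).** Let $W=BA$ be square of size $Nn+n+2$. Write its first row as $(s,y_1,w_1,o_1)$ and its first column as $(s,y_2,w_2,o_2)$. Put $s_0=N^{-1/2}$ and

$$\psi_i(s)=\Psi(\lambda(s-1)-i),\qquad\theta(s)=\Psi(2s/s_0)\,(1-\psi_0(s))\,s^{-1/2},\qquad\mu_i=\theta+\psi_i,$$

with $\theta(s)=0$ for $s\le0$. The function $\psi_i$ is $0$ for $s\le1+i/\lambda$ and $1$ for $s\ge1+(i+1)/\lambda$. The function $\theta$ vanishes outside $[s_0/4,1+1/\lambda]$ and equals $s^{-1/2}$ on $[s_0/2,1]$. Define

$$\phi(s)=M\big(1-\Psi(s/s_0)\big)+\int_s^\infty\left[\frac{3(1-\Psi(t/4))}{\sqrt{\max\{t,s_0/4\}}}+C_1\lambda\big(\psi_{-1}(t)-\psi_3(t)\big)\right]dt,$$

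$$Q(w)=\sqrt{s_0}\,\sin\frac{\lambda\langle v,w\rangle}{\sqrt{s_0}},\qquad\ell(W)=\phi(s)+\sum_{i=1}^2\big[\psi_i(s)P(y_i)+\mu_i(s)Q(w_i)\big].$$

Note that $-\phi'\ge3/\sqrt s$ on $[s_0/4,2]$ and $-\phi'\ge C_1\lambda$ on $[1,1+3/\lambda]$. The initial factors have $\sqrt{s_0}$ in entry $(1,1)$ and zeros elsewhere.

**Lemma A.4.** *Both instances have initial gap at most $C_2$.*

- *In (a), $\nabla f$ is $\lambda^2$-Lipschitz on the unit ball. It is $CN$-Lipschitz everywhere if $N\ge\lambda^2$.*
- *In (b), $\nabla\ell$ is $CN$-Lipschitz if $N\ge\lambda^4$. Moreover, $f-\inf f>500C_2$ whenever $s\le s_0/2$.*

*Proof.* For (a), the claims follow from (P1) and the fact that $f$ is an affine function plus the sine term when $s\le1$.

For (b), we have $\mu_i\le2s_0^{-1/2}$, so $|\ell-\phi|\le2(4\pi+2)<30$. The function $\phi$ is nonnegative, and $\phi(s_0)\le12+4C_1$. This bounds the gap. For $s\le s_0/2$ we have $\phi(s)\ge\phi(s_0)+M$, so $f-f(x^0)\ge M-60>500C_2$.

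For smoothness, $\phi'$ is $C(s_0^{-2}+\lambda^2)$-Lipschitz. For $j=0,1,2$, the $j$-th derivatives of $\psi_i$, $\mu_i$ and $Q$ are bounded by $C\lambda^j$, $\ C(s_0^{-1/2-j}+\lambda^j)$ and $\lambda^js_0^{(1-j)/2}$ respectively. By the product rule and (P1), the Lipschitz constant of $\nabla\ell$ is at most

$$C\big(s_0^{-2}+\lambda s_0^{-3/2}+\lambda^2s_0^{-1}+\lambda\sqrt N+N\big)\le CN.\qquad∎$$

**The stochastic gradient.** Draw $\xi\sim\text{Bernoulli}(p)$ and an independent uniform sign $\varsigma$. If $p=1$, use the exact gradient. If $p<1$, start from $\nabla f$ in (a) or $\nabla\ell$ in (b). For each term of the form $\psi(s)P(y)$, make two changes:

1. Multiply block $\operatorname{prog}(y)+1$ of $\psi(s)\nabla P(y)$ by $\xi/p$, if that block exists.
2. Put $2\varsigma\psi(s)$ in the corresponding $o$ entry.

The result is unbiased, with variance at most $C/p$. In (a) it is $g$, and it is exact on the unit ball. In (b) it is $G$, and $g=(GA^\top,B^\top G)$.

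**The estimator.** In (a), let $k$ be $g$ with its $w$ block erased. In (b), let $G^\circ$ be $G$ with its $w_1$ and $w_2$ entries erased, and let $k=(G^\circ A^\top,B^\top G^\circ)$.

Call $x$ *admissible* if the choice $\hat g=k$ satisfies (1) for every $(\xi,\varsigma)$ and also satisfies (2). The oracle returns $k$ at admissible points and $g$ elsewhere. Thus (1) and (2) hold everywhere.

**The chain-free variant.** For Theorem 5.2, replace $P$ by $0$ and keep the noise in the $o$ entries, which has variance at most $8$. Admissibility then refers to (1) only.

### A.4 Proof of the Lower Bounds

Let $\bar R\ge1$ bound the range in normalized units. Each secret $u$ owns a block of $n$ indices. Its *measurement* at $x$ is defined as follows.

- In (a), it is the inner product of $u$ with that block of $x$.
- In (b), it is $(A_uu,B_u^\top u)\in\mathbb R^{2r}$, where $A_u$ and $B_u$ are the corresponding columns of $A$ and rows of $B$.

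The inner products with $u$ that appear in $f$ are determined by $x$ and the measurement. If $\|x\|\le\bar R$, they are at most $\bar R$ times its norm.

Call $x$ *blind* if $\|x\|\le\bar R$ and the measurements of $v$ and $u_N$ have norm at most $\iota$. In the chain-free variant only $v$ counts.

**Lemma A.5.** *There is $\iota\in(0,1/(2N\bar R)]$, depending only on $N,\delta,\bar R$, such that every blind point is admissible. Every blind point also has $\|\nabla f(x)\|\ge\lambda/2$, unless it lies in instance (b) and has $s\le s_0/2$.*

*Proof.* We will write $g=k+d+e$, where $d$ and $e$ are deterministic and $d$ is orthogonal to both $k$ and $e$. Then $\nabla f=\bar k+d+e$ with $\bar k=\mathbb Ek$. Suppose that

$$\|d\|\le\lambda\|k\|/2\qquad\text{and}\qquad\|e\|\le\|d\|/(5\lambda).\tag{12}$$

Then $\|e\|\le\|k\|/10$. Since $\delta\le1/2$,

$$\|d+e\|^2-(1-\delta)\|g\|^2=\delta\|d\|^2+\|e\|^2-(1-\delta)\|k+e\|^2\le\Big(\frac14+\frac1{100}-\frac{81}{200}\Big)\|k\|^2\le0,$$

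which is (1). In the same way, (12) with $\bar k$ in place of $k$ gives (2).

*Instance (a).* Let $d$ be the $w$ block of $\nabla f$, and let $e=0$. For small $\iota$ we have $\lambda/2\le\|d\|\le\lambda$, which gives the gradient bound. It remains to check that $k$ and $\bar k$ have norm at least $2$.

If $s\le2$, their $s$ entry has absolute value at least $C_1-2\pi\|\Psi'\|_\infty\ge2$. If $s\ge2$, then (P3) handles $\bar k$, and also $k$ when there is no noise. When there is noise, the $o$ entry handles $k$. The chain-free variant needs only the bound on $k$.

*Instance (b): decomposition.* Let $b\in\mathbb R^r$ be the first row of $B$ and $a\in\mathbb R^r$ the first column of $A$, so that $s=\langle a,b\rangle$. Subscripts $A$ and $B$ denote the two components of a factor gradient.

The matrix $G$ is supported on its first row and column. Hence for $j\ne1$, column $j$ of $B^\top G$ is $G_{1j}b$, and row $j$ of $GA^\top$ is $G_{j1}a^\top$.

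Let $d$ be the part of $g-k$ in the block owned by $v$. Let $e$ be the rest, which lies in the coordinates of $a$ and $b$. The required orthogonality holds because $k$ and $e$ vanish on the block of $v$. For small $\iota$,

$$\tfrac\lambda2\mu_1\|b\|\le\|d_A\|\le\lambda\mu_1\|b\|,\qquad\tfrac\lambda2\mu_2\|a\|\le\|d_B\|\le\lambda\mu_2\|a\|,\qquad\|e\|\le\lambda\iota\max_i\mu_i.\tag{13}$$

If some $\mu_i$ is nonzero, then $s\ge s_0/4$, so $\|a\|,\|b\|\ge s_0/(4\bar R)$. The second inequality in (12) therefore holds once $\iota\le s_0/(40\lambda\bar R)$.

Since $|Q(w_i)|\le\lambda\bar R\iota$, we may also assume $\sum_i|\mu_i'(s)Q(w_i)|\le1/2$. The entry $G_{11}=\partial_s\ell$ then satisfies

$$|G_{11}|\ge2/\sqrt s\ \text{ on }[s_0/4,\,1+1/\lambda],\qquad|G_{11}|\ge(C_0+1)\lambda\ \text{ on }[1,\,1+3/\lambda].\tag{14}$$

*Instance (b): admissibility.* By (13), the first inequality in (12) follows from

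$$\|k_A\|\ge2\mu_1\|b\|,\qquad\|k_B\|\ge2\mu_2\|a\|.\tag{15}$$

There are three cases.

- If $s\le s_0/4$, then $\mu_i=0$ and (15) is trivial.
- If $s_0/4\le s\le1+1/\lambda$, the only nonzero entry of $G^\circ$ is $G_{11}$, and $\mu_i=\theta\le s^{-1/2}$. So (14) gives (15) for $k=\bar k$.
- If $s\ge1+1/\lambda$, then $\mu_i=\psi_i$. By (P3), the $y_i$ blocks give (15) for $\bar k$, and for $k$ when there is no noise. When there is noise, the $o_i$ entries give it for $k$.

Again, the chain-free variant needs only the statement for $k$.

*Instance (b): gradient bound.* Since $\|e\|\le\|d\|/5\le\|\bar k+d\|/5$,

$$\|\nabla f\|^2\ge\tfrac12\|\bar k+d\|^2\ge\max\{\|\bar k_A\|,\|d_A\|\}\cdot\max\{\|\bar k_B\|,\|d_B\|\}.$$

If $s\in[s_0/2,1]$ or $s\ge1+3/\lambda$, then $\mu_1\mu_2\|a\|\|b\|\ge\mu_1\mu_2s\ge1$. So (13) gives $\|d_A\|\|d_B\|\ge\lambda^2/4$.

Now let $s\in[1,1+3/\lambda]$. The inner product of $b$ with the first row of $\bar k_B$ equals

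$$G_{11}s+\psi_1(s)\langle y_1,\nabla P(y_1)\rangle.$$

By (14) and (P1), its absolute value is at least $\lambda$. Hence $\|\bar k_B\|\ge\lambda/\|b\|$. For the other factor there are two cases.

- If $s\le1+2/\lambda$, then $\psi_2=0$. The first column of $\bar k_A$ is then $G_{11}b$, of norm at least $\lambda\|b\|$.
- If $s\ge1+2/\lambda$, then $\mu_1=1$ and $\|d_A\|\ge\lambda\|b\|/2$.

In both cases $\|\nabla f\|^2\ge\lambda^2/2$. ∎

**Lemma A.6.** *Let $T\le N/(8p)$, or let $T$ be arbitrary in the chain-free variant. If $n$ is large enough in terms of $N,T,r,\delta,\bar R$, then for every algorithm of range $\bar R$, all $T$ queries are blind with probability at least $3/4$.*

*Proof.* We first record a fact about a uniform unit vector $u\in\mathbb R^n$. Suppose $q\le n$ test vectors are chosen one after another, each as a function of the inner products of $u$ with the earlier ones. Let $\Pi$ project onto their span. Then

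$$\mathbb E\|\Pi u\|^2\le q/n.\tag{16}$$

To see this, orthonormalize the test vectors as they arrive, adding an arbitrary new direction whenever one is redundant. Given the first $i-1$ coordinates of $u$ in this basis, the remainder of $u$ is uniform on a sphere in the orthogonal complement. Step $i$ therefore multiplies its expected squared norm by $(n-i)/(n-i+1)$. The product of these factors is $1-q/n$, which proves (16).

Let $J_t=\xi_1+\dots+\xi_t$, where $\xi_t$ is the coin of round $t$. Run the algorithm against a *censored* oracle. In round $t$ it returns $f(x)$, together with the vector $k$ computed after deleting all blocks $j>J_t$ of every $\nabla P$. This answer depends on $v$, and on each $u_j$ with $j>J_t$, only through their measurements.

Fix $j$, and condition on the algorithm's randomness, on all coins and signs, and on the other secrets. The queries in rounds with $J_{t-1}<j$ depend on $u_j$ only through earlier measurements. They involve at most $2rT$ test vectors, with $r=1$ in instance (a). Each of their measurements has norm at most $\bar R\|\Pi u_j\|$. By (16) and Markov's inequality, the probability that any of them exceeds $\iota$ is at most $2rT\bar R^2/(n\iota^2)$. The same bound holds for $v$ over all $T$ rounds.

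Take $n$ so large that these $N+1$ probabilities sum to at most $1/8$. Markov's inequality also gives $\mathbb P(J_T\ge N)\le pT/N\le1/8$.

Outside these events, every query of the censored run is blind. By Lemma A.5, the true oracle returns $k$ there. Moreover, $\iota\le1/(2N\bar R)$ implies $\operatorname{prog}\le J_{t-1}$ in round $t$. Block $\operatorname{prog}+1$ survives only if $\xi_t=1$. So by (P2), no block beyond $J_t$ is present, and censoring changes nothing. By induction on $t$, the true and censored runs coincide.

In the chain-free variant only the event for $v$ is needed, so $T$ is unrestricted. ∎

**Proof of Theorems 5.1 and 5.2.** Put $c_0=1/(3C_2)$ and replace $f(x)$ by $(\Delta/C_2)f(x/R_0)$. In (b), this replaces $\ell(W)$ by $(\Delta/C_2)\ell(W/R_0^2)$. Rescale the initial point and the estimators accordingly. Conditions (1) and (2) are unaffected, and the initial gap is at most $\Delta$.

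A normalized gradient of norm $\lambda/2$ becomes one of norm $3\epsilon/2$. By Lemmas A.4 and A.5, no blind point is an $\epsilon$-solution. By Lemma A.6, $N/(8p)$ queries do not suffice. It remains to choose $N$ and $p$ so that the instances lie in the stated classes.

In (a), take

$$N=\left\lfloor\frac{cL(R_0)R_0^2}{\Delta}\right\rfloor,\qquad p=\min\left\{1,\frac{C\Delta^2}{\sigma(R_0)^2R_0^2}\right\}.$$

The hypothesis on $\epsilon$ ensures $N\ge\lambda^2$. On $\mathcal B(R_0)$ there is no noise, and the smoothness constant is at most $9C_2\epsilon^2/\Delta\le L(0)$. Globally, the smoothness constant is at most $L(R_0)$ and the variance is at most $\sigma(R_0)^2$. Since $L(\cdot)$ and $\sigma(\cdot)$ are nondecreasing, Assumptions 4.2 and 4.3 hold.

In (b), take

$$N=\left\lfloor\frac{cL_wR_0^4}{\Delta}\right\rfloor,\qquad p=\min\left\{1,\frac{C\Delta^2}{\sigma_w^2R_0^4}\right\}.$$

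The hypothesis on $\epsilon$ ensures $N\ge\lambda^4$ and $\Delta^2/(\delta\epsilon^2)\ge\sqrt{\Delta/L_w}$. The problem is then weight-smooth with constants $L_w$ and $\sigma_w$. Its initial point satisfies $\|x^0\|^2=2s_0R_0^2\le\Delta^2/(\delta\epsilon^2)$.

Substituting $R_0=c_0\Delta/(\sqrt\delta\,\epsilon)$ into $N/(8p)$ gives both bounds of Theorem 5.1.

For Theorem 5.2, use the chain-free variants with the same $N$. After rescaling, their variances are at most $8\Delta^2/(C_2R_0)^2$ in (a) and $8\Delta^2/(C_2R_0^2)^2$ in (b). These are within the stated budgets when $C$ is large enough, and Lemma A.6 applies to every finite $T$. ∎
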